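# How Much Proof Does Power Iteration in the Denoising Tail Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The last steps of a diffusion sampler were recently shown to follow powers of the denoiser Jacobian, up to explicit errors. We give a simpler proof. For a time-frozen denoiser, the predicted trajectory is the orbit of a single affine map, so one Taylor inequality and one scalar recursion suffice. The constant for the output is unchanged. For DDIM, one telescoping sum replaces three error-propagation arguments, and it needs neither smoothness nor Lipschitz bounds along the trajectory. An example shows that the resulting DDIM rate is optimal under the original assumptions.

## 1 Introduction

Why should repeated denoising look like power iteration? Anonymous (2027), cited below as [S], answers with an expansion. Start from an image $y$ and apply a fixed denoiser $g$ a total of $s$ times. Put $A=Jg(y)$ and $d_0=g(y)-y$. The main theorem [S, Theorem C.3] says that the $n$th increment is $A^nd_0$ and the output is $y+\sum_{n<s}A^nd_0$, up to errors $O(\delta^2)$, where $\delta$ is the largest increment. The output formula is then extended to a DDIM tail (Song et al., 2021) that starts at time $t$, with error $O(\delta^2+e^{-t/2})$ [S, Section C.2]. We prove both statements.

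We know of two earlier proofs of the frozen expansion. One is in [S]. The other, for the increments of a nonexpansive map, appears in work on Anderson acceleration (Feng et al., 2024, Lemma 4.4). Both integrate the Jacobian between each pair of consecutive iterates, compare it with $A$, and solve a perturbed vector recurrence for the increments. The output then costs a second summation. To reach DDIM, [S] adds two stability arguments, passing from DDIM to a composition of denoisers and from that composition to the frozen iteration.

Our tools are standard. Comparing an iteration with its linearization is a familiar device (Ge et al., 2015; Scieur et al., 2016), and the rescaled DDIM update is due to Song et al. (2021). Our contribution is to show how much of the existing argument these tools remove. Section A gives further credit.

**Contributions.** We prove the frozen theorem by comparing $g$ with its tangent map at $y$, without expanding between iterates or solving a vector recurrence. We prove the DDIM statement directly, with no intermediate trajectory and no error recursion. That proof uses a subset of the original assumptions and removes the $\delta^2$ term. Each proof is one paragraph long (Sections B.2 and C.2), and neither invokes a result of [S].

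## 2 The Denoising Tail and Its Prediction

We keep the setting of [S], with the class fixed and omitted from the notation. Number the tail times as $t=t_0<\dots<t_{s-1}<t_s=+\infty$, and put

$$\alpha_n=\frac1{1+e^{-t_n}},\qquad \sigma_n=\sqrt{1-\alpha_n^2},\qquad \lambda_n=\frac{\sigma_n}{\alpha_n}=\sqrt{2e^{-t_n}+e^{-2t_n}}.$$

Thus $\alpha_n$ increases to $\alpha_s=1$ and $\lambda_n$ decreases to $\lambda_s=0$. For $n<s$, let $f_n:\mathbb R^d\to\mathbb R^d$ be the noise predictor at time $t_n$. Its denoiser is

$$g_n(x)=\frac{x}{\alpha_n}-\lambda_nf_n(x)=x+e^{-t_n}x-\lambda_nf_n(x). \tag{2.1}$$

Write $g=g_0$. The frozen, scheduled and DDIM tails start at $y$ and satisfy, respectively,

$$\bar x_{n+1}=g(\bar x_n),\qquad x_{n+1}=g_n(x_n),\qquad u_{n+1}=\alpha_{n+1}g_n(u_n)+\sigma_{n+1}f_n(u_n). \tag{2.2}$$

Let $d_n=\bar x_{n+1}-\bar x_n$ and $\delta=\max_{0\le n<s}\|d_n\|$. Let $A=Jg(y)$ and $a=\|A\|$, using Euclidean and operator norms. The *power-iteration prediction* is

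$$p_n=y+\sum_{k=0}^{n-1}A^kd_0. \tag{2.3}$$

Empty sums are zero, and $a^0=1$.

## 3 Frozen Denoising as an Affine Iteration

Consider the tangent map $T(x)=g(y)+A(x-y)$. Its orbit from $y$ is

$$y,\qquad y+d_0,\qquad y+d_0+Ad_0,\qquad\dots,$$

which is exactly the prediction (2.3). The frozen tail stays within $s\delta$ of $y$, where $g$ and $T$ differ by $O(\delta^2)$. The two orbits therefore stay $O(\delta^2)$ apart, and so do their increments.

**Theorem 3.1** ([S, Theorem C.3])**.** *If $Jf_0$ is Lipschitz, then*

$$\|\bar x_s-p_s\|=O(\delta^2),\qquad \|d_n-A^nd_0\|=O(\delta^2)\quad(0\le n<s).$$

*The constants depend only on $s$, the Lipschitz constant of $Jg$, and a bound on $a$.*

Section B gives the constants and the proof. No smallness of $\delta$ or $a$ is required.

## 4 The DDIM Tail as a Small Displacement

For DDIM we do not follow errors from step to step. We compare both the sampler and its prediction with the starting image. The DDIM updates telescope, so the whole tail stays within $O(e^{-t/2})$ of $y$. The prediction does too, because $d_0=O(e^{-t/2})$.

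**Theorem 4.1.** *Let $t\ge0$, and suppose that $y$ and the predicted noises $f_n(u_n)$ are bounded. Then*

$$\max_{0\le n\le s}\|u_n-p_n\|=O(e^{-t/2}).$$

*The constant depends only on these bounds, on $s$, and on a bound on $a$. The same holds for the scheduled tail when $x_n$ and $f_n(x_n)$ are bounded.*

This implies the $O(\delta^2+e^{-t/2})$ bounds of [S, Section C.2], whose hypotheses include ours and whose constants also depend on $a$. Section C gives the formal statement and the proof. The table compares the two routes to the DDIM bound.

| Ingredient | Proof in [S] | Proof here |
|---|---|---|
| Telescoping the DDIM update | once | once |
| Intermediate trajectories | two | none |
| Error recursions | three | none |
| Lipschitz bound in the image | used | not used |
| Lipschitz bound in time, and bounded time gaps | used | not used |
| Lipschitz Jacobian and Taylor expansion | used | not used |

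## 5 The Expansion as Conditional PCA

For completeness we recall how the expansion leads to PCA. Nothing in this section is new. Let $X$ be a clean image from the class, with finite second moment, and let $z$ be independent standard Gaussian noise. The ideal denoiser $g(y)=\mathbb E[X\mid\alpha_0X+\sigma_0z=y]$ has Jacobian

$$A=\frac{\alpha_0}{\sigma_0^2}\operatorname{Cov}(X\mid\alpha_0X+\sigma_0z=y)$$

(Hatsell & Nolte, 1971; Kadkhodaie et al., 2024). A unit principal direction $v$ of this covariance is thus an eigenvector of the symmetric matrix $A$, with some eigenvalue $\kappa\ge0$. Under the hypothesis of Theorem 3.1,

$$\langle v,d_n\rangle=\kappa^n\langle v,d_0\rangle+O(\delta^2).$$

This is the spectral weighting that [S] calls conditional PCA.

## 6 Discussions

The frozen theorem follows from one comparison with a tangent map, and the DDIM statement from one bound on total displacement. The saving is modest for the first, whose earlier proof takes about a page. For the second, almost all of the earlier argument disappears.

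Two limitations are shared with the original results. (1) The tail length is fixed, and the constants can grow exponentially with it. (2) The DDIM estimate does not single out the Jacobian, since our proof works with any bounded matrix in place of $A$. Section C.3 shows that, under the assumptions of [S], the error can be as large as the whole displacement of the tail. It is the second-order estimate of Theorem 3.1 that carries information about $A$. This observation concerns the asymptotic bound and says nothing against the experiments in [S].

## 7 AI Disclosure

This paper, including its proofs, was written by an AI system. It reports no experiments.

## A Additional Related Work

Several works in optimization compare a nonlinear iteration with a linear one. Scieur et al. (2016) linearize at a fixed point and treat the remainder as a perturbation. Ge et al. (2015) couple stochastic gradient descent with the same method run on the quadratic model at its starting point. Section B is a deterministic instance of this coupling idea. The closest statement we know outside [S] is Lemma 4.4 of Feng et al. (2024), which compares Picard increments with a Krylov matrix.

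In the diffusion literature, Weitzner et al. (2024) relate generation with linear denoisers to power iteration. Manor & Michaeli (2023) compute posterior principal components by subspace iteration on the denoiser Jacobian, and Graikos et al. (2026) study the spectrum of that Jacobian. López Amado et al. (2026) analyze the attractors of the frozen iteration.

Section C starts from the Euler form of DDIM (Song et al., 2021, Section 4.3). This form is already summed in [S, Section B.1], where it bounds $\|u_n\|$ in preparation for the stability arguments. We use it to bound $\|u_n-y\|$, after which those arguments are unnecessary.

## B Power Iteration from the Tangent Map

### B.1 The assumption and the constants

**Assumption B.1** (the same as [S, Assumption C.2])**.** The Jacobian $Jf_0$ is $H$-Lipschitz on $\mathbb R^d$.

By (2.1), $Jg$ is then $\beta$-Lipschitz with $\beta=\lambda_0H$. Put $C_n=\sum_{k<n}k^2a^{n-1-k}$, so that $C_0=0$ and $C_{n+1}=n^2+aC_n$.

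### B.2 Comparing the two orbits

**Theorem 3.1** (Frozen tail, with constants)**.** *Under Assumption B.1,*

$$\|\bar x_n-p_n\|\le\tfrac\beta2\,C_n\,\delta^2\qquad(0\le n\le s), \tag{B.1}$$

$$\|d_n-A^nd_0\|\le\tfrac\beta2\,(C_{n+1}+C_n)\,\delta^2\qquad(0\le n<s). \tag{B.2}$$

*Proof.* Let $T(x)=g(y)+A(x-y)$. Then $T(p_n)=p_{n+1}$, because $g(y)=y+d_0$. For every $x$,

$$\|g(x)-T(x)\|=\Big\|\int_0^1\big(Jg(y+\theta(x-y))-A\big)(x-y)\,d\theta\Big\|\le\tfrac\beta2\|x-y\|^2.$$

Put $E_n=\bar x_n-p_n$. Since $\|\bar x_n-y\|\le n\delta$,

$$\|E_{n+1}\|\le\|g(\bar x_n)-T(\bar x_n)\|+\|T(\bar x_n)-T(p_n)\|\le\tfrac\beta2n^2\delta^2+a\|E_n\|.$$

Induction from $E_0=0$ gives (B.1). The identity $d_n-A^nd_0=E_{n+1}-E_n$ then gives (B.2). □

### B.3 Comparison with the original bounds

The proof is complete, and the following remarks only compare it with [S].

**Less smoothness is used.** The argument needs the inequality $\|g(x)-T(x)\|\le\frac\beta2\|x-y\|^2$ only at $\bar x_0,\dots,\bar x_{s-1}$. Given this, $g$ need not be differentiable away from $y$. The earlier proofs use the Jacobian along the whole path joining the iterates.

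**The output constant is the same.** From the definition of $C_n$,

$$\sum_{r<n}\big(r+\tfrac12\big)a^{n-1-r}=\tfrac12(C_{n+1}-C_n).$$

Summing over $n<s$ shows that the double sum in [S, (C.8)] equals $C_s/2$. Hence (B.1) at $n=s$ is exactly that bound.

**The increment constant.** The theorem in [S] asserts only the order $O(\delta^2)$. Its proof yields $C_{n+1}-C_n$ where (B.2) has $C_{n+1}+C_n$. To recover the smaller value, one can add the segment estimate of [S], as follows.

With $\rho=g-T$, we have $E_{n+1}=AE_n+\rho(\bar x_n)$. The differences $D_n=E_{n+1}-E_n$ therefore satisfy $D_0=0$ and

$$\|D_{n+1}\|\le a\|D_n\|+\|\rho(\bar x_{n+1})-\rho(\bar x_n)\|\le a\|D_n\|+\beta\big(n+\tfrac12\big)\delta^2.$$

The last step integrates $\|J\rho(\bar x_n+\theta d_n)\|\le\beta(n+\theta)\delta$ over $0\le\theta\le1$. Induction gives $\|D_n\|\le\frac\beta2(C_{n+1}-C_n)\delta^2$.

## C The DDIM Tail from One Telescoping Sum

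### C.1 The assumptions

**Assumption C.1** (DDIM tail)**.** We have $t\ge0$, $\|y\|\le R$, and $\|f_n(u_n)\|\le M$ for $0\le n<s$.

**Assumption C.2** (Scheduled tail)**.** We have $t\ge0$, $\|x_n\|\le R$, and $\|f_n(x_n)\|\le M$ for $0\le n<s$.

Both are contained in the combined hypotheses [S, Assumptions B.2 and C.1]. Put

$$G_n=\sum_{k<n}a^k,\qquad \varepsilon=Re^{-t}+M\lambda_0\le(R+\sqrt3M)\,e^{-t/2}.$$

### C.2 Bounding the displacement

**Theorem 4.1** (DDIM and scheduled tails, with constants)**.** *For $0\le n\le s$,*

$$\|u_n-p_n\|\le(1+G_n)\,\varepsilon\quad\text{under Assumption C.1},$$

$$\|x_n-p_n\|\le(n+G_n)\,\varepsilon\quad\text{under Assumption C.2}.$$

*Proof.* Under either assumption, (2.1) gives $\|d_0\|\le\varepsilon$, so $\|p_n-y\|\le G_n\varepsilon$. It remains to bound the distance from each tail to $y$. Dividing the DDIM update by $\alpha_{k+1}$ gives

$$\frac{u_{k+1}}{\alpha_{k+1}}=\frac{u_k}{\alpha_k}-(\lambda_k-\lambda_{k+1})f_k(u_k).$$

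Summing over $k<n$, we obtain

$$u_n-y=\Big(\frac{\alpha_n}{\alpha_0}-1\Big)y-\alpha_n\sum_{k<n}(\lambda_k-\lambda_{k+1})f_k(u_k). \tag{C.1}$$

Since $\alpha_0\le\alpha_n\le1$, the coefficient of $y$ lies in $[0,e^{-t}]$. The weights $\lambda_k-\lambda_{k+1}$ are positive and sum to at most $\lambda_0$. Hence $\|u_n-y\|\le\varepsilon$. For the scheduled tail, (2.1) gives $\|x_{k+1}-x_k\|\le\varepsilon$, so $\|x_n-y\|\le n\varepsilon$. □

Subtracting consecutive states also gives the increment form $\|(u_{n+1}-u_n)-A^nd_0\|\le(2+a^n)\varepsilon$.

### C.3 Comparison with the original bounds

**The rate is optimal.** Take $s\ge2$, $y=0$, $t_n=t+n$ for $n<s$, and $f_n\equiv v$ for a unit vector $v$. The predictor is constant, and for fixed $s$ the tails are bounded. All the regularity assumptions of [S] therefore hold uniformly in $t\ge0$.

Here $A=I/\alpha_0$ and $d_0=-\lambda_0v$, while (C.1) gives $u_s=-\lambda_0v$. Thus

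$$\|u_s-p_s\|=\lambda_0\sum_{k=1}^{s-1}\alpha_0^{-k}\ \ge\ (s-1)\|u_s-y\|\ \ge\ \sqrt2\,(s-1)\,e^{-t/2}.$$

Meanwhile $\delta=\alpha_0^{1-s}\lambda_0$, so $\delta^2=O(e^{-t})$. The term $e^{-t/2}$ cannot be replaced by one of smaller order, either in Theorem 4.1 or in [S].

**Time freezing.** Our proof bypasses [S, Proposition 4.1], but the same observation shortens that result as well. In addition to our Assumption C.2, its hypotheses give $\|f_0(x_n)\|\le M$ and $\|g(x_n)-g(\bar x_n)\|\le L\|x_n-\bar x_n\|$. By (2.1), both $g_n(x_n)$ and $g(x_n)$ lie within $\varepsilon$ of $x_n$. Therefore

$$\|x_{n+1}-\bar x_{n+1}\|\le2\varepsilon+L\|x_n-\bar x_n\|,\qquad\text{and so}\qquad\|x_n-\bar x_n\|\le2\varepsilon\sum_{k<n}L^k.$$

No regularity in time is needed. Under the combined assumptions of [S], we can add $\|u_s-x_s\|\le(s+1)\varepsilon$ and (B.1) to get

$$\|u_s-p_s\|\le\Big(s+1+2\sum_{k<s}L^k\Big)\varepsilon+\tfrac\beta2\,C_s\,\delta^2.$$

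This recovers the two-term form of the original estimate, in which $a$ enters only the coefficient of $\delta^2$.
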